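\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bzero}{\boldsymbol{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\var}{\operatorname{var}}

\begin{document}

\begin{center}
{\large\bf NO EFFICIENT TRANSFORMATION GIVES\\[2pt]
QUASI-RANDOM SAMPLES FROM EVERY COPULA}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}
\noindent{\it Abstract:}
Quasi-random samples from a copula are usually obtained by passing the points of a space-filling design, one at a time, through a transformation such as the inverse Rosenblatt transform or a trained generator. Every copula admits $n$ points with discrepancy $n^{-1+o(1)}$, but no efficient transformation is known to produce such points for all copulas. This paper proves that none exists in dimension $d\ge3$. We allow any design, any latent dimension and unlimited computation, and count only queries to the copula. If training uses $o(n^{3/4})$ queries and each point uses $q$ more, then some copula forces a root mean square discrepancy of order at least $n^{-7/8}/(\sqrt q\log n)$. In dimension two, by contrast, $\cO(\log^2n)$ queries per point give order $(\log n)/n$. For efficient methods that keep the Monte Carlo rate on bounded integrands, we determine the minimax rates in every dimension up to factors $n^{o(1)}$. They are $n^{-1/2-1/(2d)}$ for the discrepancy and $n^{-1-2/d}$ for the mean squared error on Lipschitz integrands. These lower bounds hold already for the univariate margins and for one linear integrand, and a sampler driven by a one-dimensional Latin hypercube design attains both.
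\end{quotation}

\section{Introduction}

Copulas describe the dependence in a random vector separately from its margins. Expectations under a copula model, such as risk measures of a portfolio, are rarely available in closed form and are computed by simulation. Monte Carlo (MC) sampling with $n$ points has error of order $n^{-1/2}$. For independent variables, quasi-Monte Carlo (QMC) sampling reduces this to nearly $n^{-1}$. One would like the same gain under any dependence structure.

The standard approach takes a design $\bv_1,\ldots,\bv_n$ in $[0,1)^k$ and returns $\phi_C(\bv_1),\ldots,\phi_C(\bv_n)$, where $\phi_C$ carries the uniform distribution to the copula $C$. It goes back to Hlawka and M\"uck (1972). Cambou, Hofert and Lemieux (2017) developed it for copulas, mainly through the conditional distribution method (CDM), in which $\phi_C$ is the inverse Rosenblatt transform. Hofert, Prasad and Zhu (2021) observed that no tractable transformation covering all copulas is available, and proposed to learn one with a neural network. Wang, Huang, Zhou and Liu (2024) singled out the efficient construction of $\phi_C$ as the main difficulty. They combined generative adversarial networks with Sobol' points and Latin hypercube designs (LHDs), and allowed $k<d$. Flows and diffusion models have been used in a similar way (Liu (2024); Chen and Yu (2026)). The QMC rates in these works require a smooth map, and their constants depend on that map.

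Good point sets do exist for every copula. Improving on Beck (1984), Aistleitner, Bilyk and Nikolov (2018) obtained discrepancy $\cO((\log n)^{d-1/2}/n)$ for every probability measure on the cube. Maga (2026) obtained $\cO((\log n)/n)$ in the plane, and Ullrich (2026) proved nearly matching lower bounds for $d\ge3$. Smirnov and Vershynin (2026) reached a polylogarithmic multiple of $1/n$ by thinning a large random sample; see also Bansal and Jiang (2025). These methods construct the whole point set jointly.

However, it has remained unknown whether a transformation that treats each design point separately can do as well. The available negative results concern particular transformations (Aistleitner and Dick (2015); Basu and Owen (2016); Li, Kang and Hickernell (2020)). They leave open that a better map, a better design or another latent dimension would work for all copulas.

We answer this question in a model that charges only for access to the copula. The main results are as follows. (a) For $d\ge3$, discrepancy $n^{-1+o(1)}$ on all copulas requires either $n^{1/4-o(1)}$ queries per point or order $n^{3/4}$ queries in training. No assumption is made on the design or the generator. (b) For $d=2$, $\cO(\log^2n)$ queries per point suffice, but only for a biased sampler. (c) Among efficient samplers that keep the MC rate on bounded integrands, the optimal discrepancy is $n^{-1/2-1/(2d)+o(1)}$ and the optimal mean squared error on Lipschitz integrands is $n^{-1-2/d+o(1)}$. Thus, in the worst case, no such method improves on the exponents of simple stratification, and the gain over MC vanishes as $d$ grows.

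The obstruction is arithmetic. We divide the cube into small tiles, and let one bit per tile choose between two patterns with the same lower-dimensional margins. A query sees only a few bits, so every count of sample points is a low-degree polynomial in the bits. An integer-valued polynomial of low degree and small variance is left exactly unchanged by most flips of a single bit. An accurate sampler must therefore respond to a typical flip without disturbing any margin. We choose the patterns so that this can be done with fractional masses but not with whole points.

The inequality between degree and sensitivity that we use is standard (Nisan and Szegedy (1994)), and Lovett and Viola (2012) used sensitivity to prove lower bounds for sampling codes. Our cost model follows the local computation algorithms of Rubinfeld et al.\ (2011). The three-dimensional pattern is an instance of a phenomenon found by De Loera and Onn (2006): the moves that preserve the two-way margins of a three-way table can be arbitrarily complicated.

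Section 2 defines the error criteria and the cost model. Section 3 presents two samplers and the main theorems. Section 4 concludes. Complete proofs are in the Supplementary Materials at the end of the paper.

\section{Preliminaries}

\subsection{Problem Setting and Copulas}

Fix $d\ge2$. A copula $C$ is the distribution function of a probability measure $P_C$ on $[0,1)^d$ with uniform univariate margins. Given points $\bu_1,\ldots,\bu_n\in[0,1)^d$ and an integrand $\Psi$, we estimate
$$
\mu=\int\Psi\,dP_C\qquad\text{by}\qquad \hat\mu_n=\frac1n\sum_{i=1}^n\Psi(\bu_i).
$$
Throughout, $c$ denotes a positive constant that depends only on $d$, as do the constants in $\cO(\cdot)$.

\subsection{Discrepancy and Space-Filling Designs}

A \emph{box} is a product of intervals $[a_j,b_j)\subseteq[0,1)$.

\begin{definition}
The star discrepancy of $\bu_1,\ldots,\bu_n$ with respect to $C$ is
$$
D^*=\sup_{\ba\in[0,1]^d}\Big|\frac1n\sum_{i=1}^n\one\{\bu_i\in[\bzero,\ba)\}-C(\ba)\Big|.
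$$
The marginal discrepancy $D^{(1)}$ is the same supremum over those $\ba$ that have at most one coordinate different from $1$.
\end{definition}

Clearly $D^{(1)}\le D^*$, and the error on any box is at most $2^dD^*$. The error $|\hat\mu_n-\mu|$ is at most $D^*$ times the Hardy--Krause variation of $\Psi$ (Aistleitner and Dick (2015)). An LHD has one point in each interval $[(i-1)/n,i/n)$ of each coordinate, so it has $D^{(1)}\le1/n$. For random points we write $\|D^*\|_2=\{E(D^*)^2\}^{1/2}$, and similarly for $D^{(1)}$.

\subsection{Generators and Their Cost}

A \emph{query} to $C$ names a box $B$ and receives one of the following:
\begin{enumerate}
\item[(Q.1)] the exact value of $P_C(B)$;
\item[(Q.2)] a new independent draw from $P_C$ conditioned on $B$, if $P_C(B)>0$.
\end{enumerate}
Evaluating $C$ and observing a data point from $C$ are special cases.

\begin{definition}
An \emph{$(N,q)$-sampler} of size $n$ works in three stages.
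\begin{enumerate}
\item[(a)] It draws a random element $\omega$ whose law does not depend on $C$. This contains the design and any other randomization.
\item[(b)] In training, it makes at most $N$ adaptive queries and stores the answers.
\item[(c)] For each $i\le n$, starting from $i$, $\omega$ and the stored answers, it makes at most $q$ further adaptive queries and returns $\bu_i$. The answers obtained for one point are not passed to the other points.
\end{enumerate}
All operations are measurable. Their running time and memory are unrestricted.
\end{definition}

Every method of the form $\bu_i=\phi_C(\bv_i)$ is covered, provided that one evaluation of $\phi_C$ needs at most $q$ queries. A network of any architecture trained on $N$ observations is an $(N,0)$-sampler. The CDM with numerical differentiation and inversion has $N=0$. Theorems 1 and 2 below even remain true if an exact evaluation of the inverse Rosenblatt transform counts as a single query; see Remark 1.

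\begin{definition}
A sampler is \emph{supported} if, for every $C$ and every box $B$ with $P_C(B)=0$, almost surely no point falls in $B$. It is \emph{$\Gamma$-safe}, for $\Gamma\ge1$, if $E(\hat\mu_n-\mu)^2\le\Gamma/n$ for every $C$ and every measurable $\Psi$ with $|\Psi|\le1$.
\end{definition}

A sampler that is unbiased for all bounded integrands is supported. Safety says that the method keeps the MC rate on rough integrands. An exact transformation inherits this property from its design. One may take $\Gamma=n/(n-1)$ for a random LHD (Owen (1997)), and $\Gamma=b^t\{(b+1)/(b-1)\}^k$ for a scrambled $(t,m,k)$-net in base $b$ (Owen (1998)).

\section{Methodology}

\subsection{Two Samplers for Arbitrary Copulas}

Algorithm 1 orders the dyadic cubes and samples from them by stratified inversion. It is a version of a known idea, stratification along a space-filling curve; see He and Owen (2016), Gerber, Chopin and Whiteley (2019) and Li et al.\ (2022).

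\begin{algorithm}[H]
\caption{Stratified inversion in dimension $d$.}
\begin{algorithmic}[1]
\REQUIRE An index $i$, and $v_i$ uniform on $[(i-1)/n,i/n)$, independently over $i$.
\STATE Set $B=[0,1)^d$, $v=v_i$ and $L=\lceil(\log_2n)/d\rceil$.
\FOR{$s=1,\ldots,Ld$}
\STATE Bisect $B$ into $B_0$ and $B_1$, taking the coordinates in cyclic order.
\STATE If $v<P_C(B_0)$, set $B=B_0$. Otherwise set $v=v-P_C(B_0)$ and $B=B_1$.
\ENDFOR
\STATE Return a draw $\bu_i$ from $P_C$ conditioned on $B$.
\end{algorithmic}
\end{algorithm}

Algorithm 2 is for $d=2$. Starting from $[0,1)$, split each interval $I=[a/n,b/n)$ with $b-a\ge2$ at $\lfloor(a+b)/2\rfloor/n$ into a left part $I_0$ and a right part $I_1$. Put
$$
w_I(t)=nP_C\big(I\times[0,t/n)\big),\qquad t=0,\ldots,n,
$$
and interpolate linearly. These functions are nondecreasing and $w_I=w_{I_0}+w_{I_1}$. Hence $\Lambda_I(w_I(t))=w_{I_0}(t)$ defines a nondecreasing $1$-Lipschitz function $\Lambda_I$ on $[0,n|I|]$. Let $\sigma_I(k)=\lfloor\Lambda_I(k)+1/2\rfloor$.

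\begin{algorithm}[H]
\caption{A pointwise Latin hypercube design for a bivariate copula.}
\begin{algorithmic}[1]
\REQUIRE An index $i$.
\STATE Set $I=[0,1)$ and $k=i$.
\WHILE{$|I|>1/n$}
\STATE If $\sigma_I(k)>\sigma_I(k-1)$, replace $(I,k)$ by $(I_0,\sigma_I(k))$. Otherwise replace it by $(I_1,k-\sigma_I(k))$.
\ENDWHILE
\STATE Return $\bu_i=(\text{midpoint of }I,\ (i-1/2)/n)$.
\end{algorithmic}
\end{algorithm}

\subsection{Statistical Error Analysis}

The first theorem excludes a universal and efficient transformation.

\begin{theorem}
Let $n$ be sufficiently large, and consider any $(N,q)$-sampler with $q\ge1$ and $N\le n^{3/4}/36$.
\begin{enumerate}
\item[\rm(1)] If $d\ge3$, there is an absolutely continuous copula for which
$$
\|D^*\|_2\ge\frac{c\,n^{-7/8}}{\sqrt q\,\log n}.
$$
\item[\rm(2)] If $d=2$ and the sampler is supported, there is an absolutely continuous copula for which $\|D^*\|_2\ge c\,n^{-9/10}/\sqrt q$.
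\end{enumerate}
\end{theorem}

The loss is not caused by a shortage of information. Each hard copula in the proof is identified by $o(n)$ queries, fewer than the sampler may make in total. The loss comes from treating the points separately. Nor can it be avoided by letting the constant in an error bound depend on the copula.

\begin{corollary}
Let $d\ge3$. For each $n$, take an $(N_n,q_n)$-sampler of size $n$, with $N_n\le n^{1/2}$ and $q_n=n^{o(1)}$. There is a single absolutely continuous copula such that, for every $\varepsilon>0$, we have $\|D^*\|_2\ge n^{-7/8-\varepsilon}$ for infinitely many $n$.
\end{corollary}

For safe samplers the lower bounds are much stronger.

\begin{theorem}
Let $d\ge2$, and consider any $\Gamma$-safe $(N,q)$-sampler with $q\ge1$, $q^4\Gamma^3\le cn$ and $Nq\Gamma\le cn$. Then
\begin{enumerate}
\item[\rm(1)] for the integrand $\Psi(\bu)=u_1+\cdots+u_d$,
$$
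\sup_C E(\hat\mu_n-\mu)^2\ge\frac{c}{q^2\Gamma}\,n^{-1-2/d};
$$
\item[\rm(2)] the discrepancies satisfy
$$
\sup_C\|D^*\|_2\ge\sup_C\|D^{(1)}\|_2\ge\frac{c}{q^2\Gamma}\,n^{-1/2-1/(2d)}.
$$
\end{enumerate}
The suprema may be restricted to copulas with density at most $q\Gamma/c$.
\end{theorem}

The integrand in (1) is the aggregate loss on the copula scale. Its mean is $d/2$ for every copula, so the usual lower bounds for numerical integration say nothing about it. Part (2) shows that an efficient safe sampler cannot even return an LHD for every copula. When $N,q,\Gamma=n^{o(1)}$, the variance rate $n^{-3}(\log n)^{k-1}$ known for a fixed smooth generator therefore cannot hold uniformly over copulas, for any $k$.

The next theorem shows that the exponents in Theorem 2 are exact, and that the restriction to $d\ge3$ in Theorem 1(1) is necessary.

\begin{theorem}
Let $n\ge2$. The following hold uniformly over all copulas.
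\begin{enumerate}
\item[\rm(1)] Algorithm 1 is an unbiased $1$-safe $(0,q)$-sampler with $q\le\log_2n+d+1$, and
$$
\|D^*\|_2=\cO\big(n^{-1/2-1/(2d)}\sqrt{\log n}\big).
$$
For every $1$-Lipschitz $\Psi$, $\var(\hat\mu_n)$ is $\cO(n^{-1-2/d})$ if $d\ge3$, and $\cO(n^{-2}\log n)$ if $d=2$.
\item[\rm(2)] For $d=2$, Algorithm 2 is a deterministic $(0,q)$-sampler with $q=\cO(\log^2n)$. It returns an LHD with $D^*\le(\frac12\lceil\log_2n\rceil+1)/n$.
\end{enumerate}
\end{theorem}

The rates in (1) are those familiar from stratification; what is new is their optimality. The existence of planar point sets satisfying the bound in (2) is due to Maga (2026), and the only new claim there is the cost per point.

Finally, safety by itself costs nothing. The following statement is the halving method of Bansal and Jiang (2025), applied to a copula. We include it for comparison.

\begin{proposition}
If $n\ge2$ is a power of two, there is an $\cO(1)$-safe $(n^2,0)$-sampler with $\|D^*\|_2=\cO((\log n)^{d+1/2}/n)$ for every copula.
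\end{proposition}

Table 1 collects the results on the discrepancy.

\begin{table}[ht]
\centering
\caption{The best exponent $\beta$ in $\sup_C\|D^*\|_2\le n^{-\beta+o(1)}$. Efficient means $N,q=n^{o(1)}$, and safe means $\Gamma=n^{o(1)}$.}
\begin{tabular}{lcc}
\hline
Samplers & $d=2$ & $d\ge3$\\
\hline
Unlimited training & $1$ & $1$\\
Efficient & $1$ & $\frac12+\frac1{2d}\le\beta\le\frac78$\\[2pt]
Efficient and unbiased & $\frac34\le\beta\le\frac9{10}$ & $\frac12+\frac1{2d}\le\beta\le\frac78$\\[2pt]
Efficient and safe & $\frac34$ & $\frac12+\frac1{2d}$\\[2pt]
\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}

In dimension three and higher, a transformation of design points cannot be universal, efficient and of QMC accuracy at once. If it is also safe, then in the worst case it has no better exponent than stratification, whatever the design and the latent dimension. There are two ways around this. One can restrict the copula, for example to a smooth family, since our hard copulas oscillate on fine scales. Or one can let the points interact, as thinning does.

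Two questions remain open. First, we have not determined the optimal exponent without the safety assumption, and we do not claim that $7/8$ and $9/10$ are sharp. Second, the optimal dependence on $q$ in Theorem 2 is unknown. It would show how accuracy improves as the cost per point grows polynomially.

\section*{Supplementary Materials}

\subsection*{S1. Tiled Copulas and a Sensitivity Inequality}

Let $\nu_0$ and $\nu_1$ be copula measures on $[0,1)^d$ with the same $(d-1)$-dimensional margins. Divide the cube into $M=G^d$ congruent cubes $Q_1,\ldots,Q_M$. For $x\in\{0,1\}^M$, let $P_x$ give mass $1/M$ to each $Q_j$, distributed as the rescaled copy of $\nu_{x_j}$. Each $P_x$ is a copula measure. Put $\kappa=2^d+1$ and $r=\kappa q$.

A query to $P_x$ can be answered by reading at most $\kappa$ bits of $x$. To see this, suppose that in some coordinate the side of $Q_j$ is contained in, or disjoint from, the side of $B$. Then $P_x(B\cap Q_j)$ is determined by a $(d-1)$-dimensional margin, and does not depend on $x$. At most $2^d$ cubes fail this condition. Their bits determine all the numbers $P_x(B\cap Q_j)$, which answers (Q.1). For (Q.2), choose $j$ with probability proportional to these numbers, read $x_j$, and draw from $P_x$ conditioned on $B\cap Q_j$.

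\begin{remark}
The measures $\nu_0,\nu_1$ used below have piecewise constant densities. The density of $P_x$ at a point depends on one bit. The same holds for a value of the inverse Rosenblatt transform. Indeed, its first $d-1$ coordinates do not depend on $x$, and the conditional law of the last coordinate gives mass $1/G$ to each of the $G$ cubes available. These operations may therefore be added to the list of queries.
\end{remark}

Include in $\omega$ the independent random numbers used to answer (Q.2). The sample points are then functions $\bu_i(\omega,x)$. Let $x$ be uniform on $\{0,1\}^M$ and $J$ uniform on $\{1,\ldots,M\}$, with $\omega,x,J$ independent. A lower bound on the average risk over $x$ holds for at least one $x$.

For $f=f(\omega,x)$, let $\Delta_jf$ be its value with $x_j$ set to $1$ minus its value with $x_j$ set to $0$, and write $\Delta=\Delta_J$. Let $\cF$ be the event that training does not read $x_J$. For $\lambda>0$, a bounded measurable $g$ and a measurable set $A$, put
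$$
m=\frac{\lambda}{M},\qquad Z(A)=\sum_{i=1}^n\one_A(\bu_i),\qquad Y_g=\sum_{i=1}^ng(\bu_i)-\lambda\int g\,dP_x,\qquad Y_A=Y_{\one_A}.
$$
We take $\lambda=n$ except in S3. For use there, Lemmas 1 and 2 allow any $\lambda$, and allow points outside the unit cube. Finally, let $R_A$ count the indices $i$ for which the two versions of $\bu_i$, with $x_J=0$ and with $x_J=1$, differ and at least one of them lies in $A$.

\begin{lemma}
If $\kappa N\le M/4$, then $P(\cF)\ge3/4$, and
\begin{align}
E\{\one_{\cF}(\Delta Y_g)^2\}&\le\frac{4r}{M}\,EY_g^2, \tag{S.1}\\
E(\one_{\cF}R_A)&\le\frac{2r}{M}\,EZ(A). \tag{S.2}
\end{align}
\end{lemma}

\begin{proof}
Fix $\omega$. Training is a decision tree that reads at most $\kappa N$ bits, so $P(\cF)\ge3/4$. Its leaves partition $\{0,1\}^M$ into subcubes. Condition on a leaf. The stored answers are then fixed, and the unread bits are independent and uniform.

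On this leaf, $\bu_i$ is computed by a decision tree of depth at most $r$. The indicator of each of its paths is a product of at most $r$ factors $x_j$ or $1-x_j$. Thus $g(\bu_i)$ is a polynomial of degree at most $r$. Since $\int g\,dP_x$ is affine in $x$, we can write $Y_g=\sum_{|U|\le r}\gamma_U\prod_{j\in U}(2x_j-1)$, where $U$ runs over sets of unread bits. The products are orthonormal, so on the leaf
$$
\sum_{j\text{ unread}}E(\Delta_jY_g)^2=4\sum_U|U|\gamma_U^2\le4r\,EY_g^2.
$$
Dividing by $M$ and averaging over leaves and $\omega$ gives (S.1).

If flipping an unread bit changes $\bu_i$, then the computation of $\bu_i$ on $x$ reads that bit. Hence, for each $x$, there are at most $rZ(A)$ pairs $(i,j)$ with $j$ unread in training, $\bu_i(\omega,x)\in A$ and $\Delta_j\bu_i\ne0$. Flipping such a bit preserves the uniform law on the leaf. The pairs for which the flipped version lies in $A$ therefore have the same expected number. This gives (S.2).
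\end{proof}

\subsection*{S2. Proof of Theorem 1}

Cut each side of $[0,1)^d$ into at most $b$ half-open intervals, and call their products \emph{cells}. A \emph{line} is the union of all cells that share given intervals in $d-1$ coordinates. For a function $\zeta$ on the cells and a union $A$ of cells, let $\zeta(A)$ be the sum of $\zeta$ over $A$.

\begin{lemma}
Suppose that $\nu_0$ and $\nu_1$ vanish outside a set $S$ of cells. Let $B^*$ be a box that is a union of cells, and let $\ell$ be a positive integer. Assume that
\begin{enumerate}
\item[\rm(a)] $\delta=\nu_1(B^*)-\nu_0(B^*)>0$;
\item[\rm(b)] every integer-valued $\zeta$ that vanishes outside $S$ and sums to zero on every line has $\zeta(B^*)\in\ell\mathbb Z$;
\item[\rm(c)] every cell outside $S$ lies on a line that misses $S$, or the sampler is supported.
\end{enumerate}
If $\kappa N\le M/4$, $m\delta\ge4$ and $\ell\ge2m$, then
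$$
K^2:=E\sup_{B\ \mathrm{box}}Y_B^2\ \ge\ \frac1{64dr}\min\Big\{\frac{G}{b^{d-1}},\,m\delta\Big\}.
$$
\end{lemma}

\begin{proof}
Suppose not. Copy the cells into every $Q_j$. This gives a fine grid with at most $d(Gb)^{d-1}$ lines, which we call long lines. We bound the probabilities of three events within $\cF$.

First, the probability of a long line $\alpha$ does not depend on $x$. Hence $\Delta Y_\alpha=\Delta Z(\alpha)$ is an integer. By (S.1),
$$
P\{\cF,\ \Delta Z(\alpha)\ne0\text{ for some }\alpha\}\le\frac{4r}{M}\,d(Gb)^{d-1}K^2<\frac1{16}.
$$

Second, consider the copies $e$ of cells outside $S$. If the sampler is supported, then $Z(e)=0$ almost surely for every $x$. Otherwise each such $e$ lies in a long line $\alpha$ that has probability zero for every $x$. On such a line, $Y_e=Z(e)\ge0$, and so $\sum_{e\subseteq\alpha}Y_e^2\le Y_\alpha^2$. The same calculation then gives
$$
P\{\cF,\ \Delta Z(e)\ne0\text{ for some such }e\}<\frac1{16}.
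$$

Third, let $B_j^*$ be the copy of $B^*$ in $Q_j$, and let $V=\sum_j(\Delta Y_{B_j^*})^2$. By (S.1), $E(\one_{\cF}V)\le4rK^2$. Therefore $P(\cF,\ V>m\delta/4)<1/8$.

Since $P(\cF)\ge3/4$, there is an outcome in $\cF$ at which none of the three events occurs. At this outcome, define $\zeta(s)=\sum_j\Delta Z(s_j)$, where $s_j$ is the copy of the cell $s$ in $Q_j$. The function $\zeta$ is integer-valued and vanishes outside $S$. It sums to zero on every line, because the copies of a line form a disjoint union of long lines. By (b), $\ell$ divides $\zeta(B^*)$. On the other hand,
$$
\zeta(B^*)=m\delta+\sum_j\Delta Y_{B_j^*}.
$$
All terms of the sum with $j\ne J$ are integers, so their absolute values are at most their squares. Consequently $|\zeta(B^*)-m\delta|\le1+V\le m\delta/2$. Thus $0<\zeta(B^*)\le3m/2<\ell$, a contradiction.
\end{proof}

\noindent\emph{Proof of part (1).}
It is enough to treat $d=3$. For $d>3$, apply the sampler to a trivariate copula extended by independent uniform coordinates. Each query is answered with one query to the trivariate copula, and dropping the extra coordinates does not increase $D^*$.

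Fix an integer $T\ge1$, and let $F$ consist of the $3T+2$ symbols
$$
f_0,\ldots,f_T,\qquad f_0',\ldots,f_{T-1}',\qquad f_0'',\ldots,f_{T-1}'',\qquad *.
$$
For $y\in\mathbb R^F$ and $0\le i<T$, consider the equations
$$
y(f_i)+y(f_i')=0,\qquad y(f_i)+y(f_i'')=0,\qquad y(f_{i+1})+y(f_i')+y(f_i'')=0.
$$
Write them as $Wy=0$, where $W$ is a $0$--$1$ matrix with rows indexed by the cyclic group $\mathbb Z_{3T}$. The solutions of
\begin{equation}
Wy=0,\qquad\sum_{f\in F}y(f)=0 \tag{S.3}
\end{equation}
are the multiples of the vector $y^\circ$ given by $y^\circ(f_i)=2^i$, $y^\circ(f_i')=y^\circ(f_i'')=-2^i$ and $y^\circ(*)=-1$. Note that $\|y^\circ\|_1<2^{T+2}$.

Label the intervals of the three axes by $\mathbb Z_{3T}$, by $\mathbb Z_{3T}\times\{0,1\}$ and by $F$, so that $b=6T$. Their lengths are chosen below. Let $S$ consist of the cells
$$
s^+_{kf}=\big(k,(k,W_{kf}),f\big),\qquad s^-_{kf}=\big(k+1,(k,W_{kf}),f\big),\qquad k\in\mathbb Z_{3T},\ f\in F.
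$$
A cell $(v,(k,w),f)$ outside $S$ has $v\notin\{k,k+1\}$ or $w\ne W_{kf}$. In the first case its line in the third direction misses $S$. In the second case its line in the first direction misses $S$. So (c) holds.

The lines in the first, second and third directions that meet $S$ do so in the sets
$$
\{s^+_{kf},s^-_{kf}\},\qquad\{s^+_{kf},s^-_{k-1,f}\},\qquad\{s^+_{kf}:W_{kf}=w\}\ \text{ or }\ \{s^-_{kf}:W_{kf}=w\},
$$
respectively, where $k$ and $w$ are fixed in the last two sets. Zero sums in the first two directions mean that $\zeta(s^\pm_{kf})=\pm y(f)$ for some $y\in\mathbb R^F$. Zero sums in the third direction then mean exactly (S.3). If $\zeta$ is integer-valued, it follows that $\zeta(s^+_{0,f_T})=2^Ty(f_0)\in2^T\mathbb Z$. So (b) holds with $B^*=s^+_{0,f_T}$ and $\ell=2^T$.

Let $\xi(s^\pm_{kf})=\pm y^\circ(f)$. The positive and negative parts of $\xi$ have equal line sums, and each has total mass $3T\|y^\circ\|_1$. Normalize them to probability vectors $p_1$ and $p_0$, respectively. These have the same univariate margins. Give each labeled interval a length equal to its marginal probability, and spread the mass of each cell uniformly over that cell. This yields absolutely continuous copula measures $\nu_1,\nu_0$ with the same bivariate margins. Condition (a) holds with $\delta=2^T/(3T\|y^\circ\|_1)\ge1/(12T)$.

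Now take $G=\lceil\lambda^{1/4}\rceil$ and $T=\lceil\log_2\lambda\rceil$. Then $M\ge\lambda^{3/4}$, $\kappa=9$ and $\lambda^{1/4}/8\le m\le\lambda^{1/4}$. If $\lambda$ is large and $N\le\lambda^{3/4}/36$, Lemma 2 applies and gives
\begin{equation}
K^2\ge\frac{c\,\lambda^{1/4}}{q\log^2\lambda}. \tag{S.4}
\end{equation}
With $\lambda=n$, we have $K^2\le64n^2E(D^*)^2$. This proves (1).

\medskip
\noindent\emph{Proof of part (2).}
Take $G=\lceil n^{2/5}\rceil$, so that $n^{1/5}/4\le m\le n^{1/5}$, and let $\ell=\lceil2m\rceil$. Cut each axis into $b=2\ell$ equal intervals labeled by $\mathbb Z_{2\ell}$, with the even labels in $[0,1/2)$. Let $\nu_1$ be uniform on the cells $(k,k)$, let $\nu_0$ be uniform on the cells $(k,k+1)$, and let $S$ consist of all these cells. For $B^*=[0,1/2)^2$ we have $\delta=1/2$. Zero line sums force $\zeta(k,k)=-\zeta(k,k+1)=y$ for a single number $y$, so that $\zeta(B^*)=\ell y$. The sampler is supported, so Lemma 2 gives $K^2\ge cn^{1/5}/q$. Since $K^2\le16n^2E(D^*)^2$, this proves (2). \qed

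\subsection*{S3. Proof of Corollary 1}

Again it is enough to treat $d=3$, and we may assume $q_n\ge1$. For $k\ge1$, put $\lambda_k=2^{k^2}$ and $n_k=2^k\lambda_k$. In the diagonal block $[1-2^{1-k},1-2^{-k})^3$, place mass $2^{-k}$, distributed as a rescaled tiled copula from the proof of Theorem 1(1) with $\lambda=\lambda_k$. This defines an absolutely continuous copula for each infinite sequence $x$ of bits. Give these sequences the product topology.

For fixed $n$, the risk $\|D^*\|_2$ is continuous in $x$. Indeed, the argument in S1 answers each query by reading finitely many bits. For fixed $\omega$, the sample points are therefore locally constant in $x$. The copula measure is continuous in $x$ in total variation, and dominated convergence applies. Hence, for each integer $t\ge1$, the set
$$
O_t=\{x:\ \|D^*\|_2>n^{-7/8-1/t}\text{ for some }n\ge t\}
$$
is open.

To see that $O_t$ is dense, fix all bits outside block $k$, and take $n=n_k$. A query to the whole copula can be answered with at most two queries to block $k$. Rescaling that block to the unit cube gives a $(2N_n,2q_n)$-sampler whose points may fall outside the cube. Its target mass is $2^{-k}n_k=\lambda_k$. For large $k$, (S.4) shows that some choice of the bits in block $k$ gives
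$$
64n_k^2\|D^*\|_2^2\ge\frac{c\,\lambda_k^{1/4}}{2q_{n_k}\log^2\lambda_k}=n_k^{1/4-o(1)}.
$$
Thus any $x$ can be moved into $O_t$ by changing one arbitrarily late block. By Baire's theorem, $\bigcap_tO_t$ is nonempty. Any $x$ in it gives the required copula. \qed

\subsection*{S4. Proof of Theorem 2}

Take $\lambda=n$ and $G=\lfloor\{n/(128r\Gamma)\}^{1/d}\rfloor$. If the constant in the hypotheses is small enough, then
$$
G\ge1,\qquad128r\Gamma\le m\le2^{d+7}r\Gamma,\qquad\kappa N\le M/4,\qquad2rm\sqrt{\Gamma/n}\le1/8.
$$
Put $\varepsilon=1/(2m)$ and $\Psi(\bu)=u_1+\cdots+u_d$. Let $\langle t\rangle$ be the representative of $t$ modulo $1$ in $[-1/2,1/2)$. Let $\nu_1$ and $\nu_0$ have the densities
$$
\varepsilon^{-1}\one\{0\le\langle\Psi(\bu)\rangle<\varepsilon\}\qquad\text{and}\qquad\varepsilon^{-1}\one\{-\varepsilon\le\langle\Psi(\bu)\rangle<0\}.
$$
Integrating either density over any one coordinate gives $1$. So all $(d-1)$-dimensional margins are uniform, and S1 applies. The density of $P_x$ is at most $2m=\cO(q\Gamma)$.

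Let $h(\bu)=\langle G\Psi(\bu)\rangle$. Under $P_x$ conditioned on $Q_j$, the variable $h$ is uniform on $[0,\varepsilon)$ if $x_j=1$, and on $[-\varepsilon,0)$ if $x_j=0$. Let $A=\{|h|>\varepsilon\}$ and $h_0=h\one_{A^c}$. Then $P_x(A)=0$, and
$$
\Delta\sum_ih_0(\bu_i)=\Delta Y_{h_0}+m\varepsilon=\Delta Y_{h_0}+\tfrac12.
$$
Safety, applied to $h_0/\varepsilon$ and to $\one_A$, gives $EY_{h_0}^2\le\Gamma n\varepsilon^2$ and $EZ(A)\le\sqrt{\Gamma n}$. By Lemma 1 and Markov's inequality,
$$
P(\cF,\ |\Delta Y_{h_0}|>\tfrac14)\le\frac{16r\Gamma}{m}\le\frac18,\qquad
P(\cF,\ R_A\ge1)\le2rm\sqrt{\frac\Gamma n}\le\frac18.
$$
If $R_A=0$, then $\Delta\sum_ih(\bu_i)=\Delta\sum_ih_0(\bu_i)$. Hence there is an event $\mathcal E\subseteq\cF$ of probability at least $1/2$ on which
\begin{equation}
\tfrac14\le\Delta\sum_ih(\bu_i)\le\tfrac34. \tag{S.5}
\end{equation}

\noindent\emph{Proof of part (1).}
The function $G\Psi-h$ is integer-valued, and $\int\Psi\,dP_x=d/2$ for all $x$. Thus $G\Delta Y_\Psi$ differs from the quantity in (S.5) by an integer. So $|\Delta Y_\Psi|\ge1/(4G)$ on $\mathcal E$. By (S.1),
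$$
n^2E(\hat\mu_n-\mu)^2=EY_\Psi^2\ge\frac{M}{4r}\cdot\frac1{32G^2}=\frac{(n/m)^{1-2/d}}{128r}\ge\frac{c\,n^{1-2/d}}{q^2\Gamma}.
$$

\noindent\emph{Proof of part (2).}
For $1\le a\le d$ and $t=0,\ldots,G-1$, let
$$
g_{at}(\bu)=(Gu_a-t)\one\{t\le Gu_a<t+1\}=\int_0^1\one\{t+s\le Gu_a<t+1\}\,ds.
$$
The second expression gives $|Y_{g_{at}}|\le2nD^{(1)}$. The integral of $g_{at}$ under $P_x$ does not depend on $x$, and $\sum_{a,t}g_{at}-h$ is integer-valued. Hence $|\sum_{a,t}\Delta Y_{g_{at}}|\ge1/4$ on $\mathcal E$.

Let $R=R_{[0,1)^d}$ be the number of points changed by flipping $x_J$. At most $2dR$ of the terms $\Delta Y_{g_{at}}$ are nonzero. By (S.2), $P(\cF,\ R>8rm)\le1/4$. Therefore, on a subset of $\mathcal E$ of probability at least $1/4$, the Cauchy--Schwarz inequality gives $\sum_{a,t}(\Delta Y_{g_{at}})^2\ge1/(256drm)$. Summing (S.1) over the $dG$ functions $g_{at}$, we obtain
$$
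\frac1{1024drm}\le\frac{4r}{M}\cdot dG\cdot4n^2E(D^{(1)})^2.
$$
Since $M/G=(n/m)^{1-1/d}$, this gives $E(D^{(1)})^2\ge c\,n^{-1-1/d}/(q^4\Gamma^2)$. \qed

\subsection*{S5. Proof of Theorem 3}

Call $[\bzero,\ba)$ a grid box if all coordinates of $\ba$ are multiples of $1/n$. Because the margins of $C$ are uniform, $D^*$ exceeds the largest error on a grid box by at most $d/n$. There are at most $(n+1)^d$ grid boxes. If each of their errors is centered and sub-Gaussian with variance proxy $\sigma^2$, a union bound therefore gives
\begin{equation}
E(D^*)^2=\cO(\sigma^2\log n+n^{-2}). \tag{S.6}
\end{equation}

\noindent\emph{Proof of part (1).}
Algorithm 1 makes $Ld+1$ queries. For each dyadic cube $Q$ of side at least $2^{-L}$, the initial values of $v$ that lead into $Q$ form an interval $I_Q$ of length $P_C(Q)$. The points $\bu_i$ are independent, and the average of their laws is $P_C$. Thus $\hat\mu_n$ is unbiased, and
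$$
\var(\hat\mu_n)\le\frac1{n^2}\sum_iE\{\Psi(\bu_i)-\mu\}^2=\frac1n\int(\Psi-\mu)^2\,dP_C.
$$
In particular, the sampler is $1$-safe.

Call $[(i-1)/n,i/n)$ the $i$th stratum. Let $s_i$ be the largest $s\le L$ such that it lies in $I_Q$ for a single cube $Q$ of side $2^{-s}$. For a $1$-Lipschitz $\Psi$, we have $\var\Psi(\bu_i)\le d4^{-s_i}$. If $s_i=s-1<L$, the stratum has in its interior an endpoint of one of the $2^{sd}$ intervals of level $s$. Hence
$$
n^2\var(\hat\mu_n)\le dn4^{-L}+d\sum_{s=1}^L2^{sd}4^{1-s}.
$$
Since $n\le2^{Ld}\le2^dn$, the variance bounds follow.

Now fix a grid box. Call a dyadic cube cut if it meets both the box and its complement. The cut cubes of side $2^{-s}$ lie in $d$ slabs of width $2^{-s}$, so there are at most $d2^{s(d-1)}$ of them. Starting from the unit cube, subdivide the cut cubes until the side is $2^{-L}$. This gives a partition into $\cO(n^{1-1/d})$ cubes. The cut cubes in it have total probability at most $d2^{-L}\le dn^{-1/d}$.

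Apart from $\cO(n^{1-1/d})$ exceptions, each stratum therefore lies in $I_Q$ for an uncut cube $Q$. For such a stratum, it is not random whether $\bu_i$ lies in the box. By Hoeffding's lemma, (S.6) applies with $\sigma^2=\cO(n^{-1-1/d})$. This proves (1).

\medskip
\noindent\emph{Proof of part (2).}
A value of $\Lambda_I$ is found by binary search over $t\in\{0,\ldots,n\}$ and linear interpolation, with $\cO(\log n)$ queries. The tree of intervals has height $\lceil\log_2n\rceil$, so $q=\cO(\log^2n)$.

The increments of $\sigma_I$ are $0$ or $1$, with $\sigma_I(0)=0$ and $\sigma_I(n|I|)=n|I_0|$. By induction, exactly $n|I|$ indices reach $I$, and $k$ is the rank of $i$ among them. Each leaf receives one index, so the output is an LHD.

Fix an integer $t\in[0,n]$. For a union $I$ of leaves, let $z_I$ count the indices $i\le t$ that end in $I$, and let $e_I=z_I-nP_C(I\times[0,t/n))$. At an internal node, $z_{I_0}=\sigma_I(z_I)$ and $w_{I_0}(t)=\Lambda_I(w_I(t))$. Hence there are $\theta\in[0,1]$ and $|\rho|\le1/2$ such that
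$$
e_{I_0}=\theta e_I+\rho,\qquad e_{I_1}=(1-\theta)e_I-\rho.
$$

We claim that if $I'$ is an initial segment of the leaves below a node $I$ of height $s$, then $e_{I'}=\tau e_I+\eta$ for some $\tau\in[0,1]$ and $|\eta|\le s/2$. This is clear at a leaf. For the induction step, let $\tau',\eta'$ be the values for the child in which $I'$ ends. If this child is $I_0$, then $e_{I'}=\tau'\theta e_I+\tau'\rho+\eta'$. If it is $I_1$, then
$$
e_{I'}=e_{I_0}+\tau'e_{I_1}+\eta'=\{\theta+\tau'(1-\theta)\}e_I+(1-\tau')\rho+\eta'.
$$
The claim follows in both cases.

At the root, $e_I=0$. Every grid box therefore has error at most $\lceil\log_2n\rceil/(2n)$. For general $\ba$, round each coordinate to the nearest multiple of $1/n$, with ties rounded down. This does not change the number of points in $[\bzero,\ba)$, and changes $C(\ba)$ by at most $1/n$. \qed

\subsection*{S6. Proof of Proposition 1}

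We use the following theorem of Bansal et al.\ (2019). For vectors $w_1,\ldots,w_s$ of Euclidean norm at most $1$, there are random signs $z_i$ such that $E\exp(\theta^\top\sum_iz_iw_i)\le\exp(20\|\theta\|^2)$ for every $\theta$.

Draw $n^2$ independent points from $C$, and halve the set repeatedly until $n$ points remain. To halve $2s$ points, pair them as $(\bu_i,\bu_i')$ and put
$$
w_i=\Big(\frac{e_i}{\sqrt2},\ \frac{(\one_B(\bu_i)-\one_B(\bu_i'))_B}{2\sqrt H}\Big),\qquad H=(1+\log_2n)^d.
$$
Here $e_i$ is the $i$th unit vector, and $B$ runs over the products of dyadic intervals of length at least $1/n$. Each point lies in $H$ such boxes, so $\|w_i\|\le1$. Keep $\bu_i$ if $z_i=1$, and $\bu_i'$ otherwise.

The sample mean of $\Psi$ changes by $(2s)^{-1}\sum_iz_i\{\Psi(\bu_i)-\Psi(\bu_i')\}$, which has the form $\theta^\top\sum_iz_iw_i$. If $|\Psi|\le1$, we can take $\theta$ in the first block of coordinates, with $\|\theta\|^2\le2/s$. A grid box is a disjoint union of at most $H$ of the boxes $B$. For its indicator we can take $\theta$ in the second block, with $\|\theta\|^2\le H^2/s^2$.

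The conditional variance proxies add over $s=n,2n,\ldots,n^2/2$, and the initial sample contributes $\cO(n^{-2})$. The total is $\cO(1/n)$ in the first case, which gives safety. It is $\cO(H^2/n^2)$ in the second case, and (S.6) completes the proof. \qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Aistleitner, C., Bilyk, D. and Nikolov, A. (2018). Tusn\'ady's problem, the transference principle, and non-uniform QMC sampling. In \emph{Monte Carlo and Quasi-Monte Carlo Methods 2016}, 169--180. Springer.
\item Aistleitner, C. and Dick, J. (2015). Functions of bounded variation, signed measures, and a general Koksma--Hlawka inequality. \emph{Acta Arith.} 167, 143--171.
\item Bansal, N., Dadush, D., Garg, S. and Lovett, S. (2019). The Gram--Schmidt walk: a cure for the Banaszczyk blues. \emph{Theory Comput.} 15, article 21.
\item Bansal, N. and Jiang, H. (2025). Quasi-Monte Carlo beyond Hardy--Krause. In \emph{Proc. ACM--SIAM Symposium on Discrete Algorithms}.
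\item Basu, K. and Owen, A. B. (2016). Transformations and Hardy--Krause variation. \emph{SIAM J. Numer. Anal.} 54, 1946--1966.
\item Beck, J. (1984). Some upper bounds in the theory of irregularities of distribution. \emph{Acta Arith.} 43, 115--130.
\item Cambou, M., Hofert, M. and Lemieux, C. (2017). Quasi-random numbers for copula models. \emph{Stat. Comput.} 27, 1307--1329.
\item Chen, J. and Yu, Y. (2026). Diffusion quasi-Monte Carlo. arXiv:2608.11055.
\item De Loera, J. A. and Onn, S. (2006). Markov bases of three-way tables are arbitrarily complicated. \emph{J. Symbolic Comput.} 41, 173--181.
\item Gerber, M., Chopin, N. and Whiteley, N. (2019). Negative association, ordering and convergence of resampling methods. \emph{Ann. Statist.} 47, 2236--2260.
\item He, Z. and Owen, A. B. (2016). Extensible grids: uniform sampling on a space filling curve. \emph{J. R. Stat. Soc. B} 78, 917--931.
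\item Hlawka, E. and M\"uck, R. (1972). \"Uber eine Transformation von gleichverteilten Folgen II. \emph{Computing} 9, 127--138.
\item Hofert, M., Prasad, A. and Zhu, M. (2021). Quasi-random sampling for multivariate distributions via generative neural networks. \emph{J. Comput. Graph. Statist.} 30, 647--670.
\item Li, Y., Kang, L. and Hickernell, F. J. (2020). Is a transformed low discrepancy design also low discrepancy? arXiv:2004.09887.
\item Li, Y., Wang, W., Deng, K. and Liu, J. S. (2022). Stratification and optimal resampling for sequential Monte Carlo. \emph{Biometrika} 109, 181--194.
\item Liu, S. (2024). Transport quasi-Monte Carlo. arXiv:2412.16416.
\item Lovett, S. and Viola, E. (2012). Bounded-depth circuits cannot sample good codes. \emph{Comput. Complexity} 21, 245--266.
\item Maga, B. (2026). The planar Gates of Hell problem via recursive matrix sparsification. arXiv:2612.02393.
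\item Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. \emph{Comput. Complexity} 4, 301--313.
\item Owen, A. B. (1997). Monte Carlo variance of scrambled net quadrature. \emph{SIAM J. Numer. Anal.} 34, 1884--1910.
\item Owen, A. B. (1998). Scrambling Sobol' and Niederreiter--Xing points. \emph{J. Complexity} 14, 466--489.
\item Rubinfeld, R., Tamir, G., Vardi, S. and Xie, N. (2011). Fast local computation algorithms. In \emph{Innovations in Computer Science}, 223--238.
\item Smirnov, G. and Vershynin, R. (2026). Random sets are close to low-discrepancy sets. arXiv:2607.12263.
\item Ullrich, M. (2026). Discrepancy and numerical integration for the worst measure. arXiv:2611.37951.
\item Wang, S., Huang, C., Zhou, Y. and Liu, M.-Q. (2024). A generative approach to quasi-random sampling from copulas via space-filling designs. arXiv:2403.05281.
\end{list}

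\end{document}
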